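\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\la}{\lambda}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\db}{\bar\partial}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The Radius of Robustness of a Minimal Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
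\maketitle

\begin{abstract}
A generic $m\times(m+n)$ polynomial matrix $M(\la)$ of degree $d$ is a minimal basis all of whose Sylvester matrices have full rank. Its radius of robustness is the norm of the smallest perturbation of degree at most $d$ that destroys this property, that is, that changes its right minimal indices. The known lower bound for this radius, a singular value of a Sylvester matrix, can be exponentially too small. We study the radius for complex perturbations by optimizing that bound over the choice of polynomial bases. The optimized bound is the exact radius of $I_r\otimes M(\la)$ for $r\ge md/n$. Our main result is that it also gives the radius of $M(\la)$ itself, up to a polynomial in $md$ times a condition number $\kappa$, the inverse relative distance to a loss of rank. If perturbations are measured relative to $M(\la)$ at each point, a weighted form of the bound is correct up to a polynomial in $md$ alone. For rational data, estimates of both qualities are computable in polynomial time. In the usual norm it is NP-hard to replace $\kappa$ by any smaller power of $\kappa$, even for pencils. However, when $n$ divides $md$, a randomized estimate removes $\kappa$.
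\end{abstract}

\section{Introduction}

Minimal bases and minimal indices have been basic tools of linear systems theory since the work of Forney \cite{For75}. For instance, the controllability indices of a pair $(A,B)$ are the right minimal indices of $[\,\la I-A\;\;B\,]$. Minimal bases also serve as building blocks of linearizations of polynomial matrices. The backward error analysis of these linearizations depends on how far a minimal basis can be perturbed before its right minimal indices change \cite{DLPV}.

Van Dooren and Dopico \cite{VDD} made the first general study of this question, and extended it to unequal row degrees in \cite{DVD2}. They proved that a generic $m\times(m+n)$ polynomial matrix $M(\la)$ of degree $d$ has \emph{full-Sylvester-rank}: all its Sylvester matrices $S_k(M)$ have full rank. Let $\delta(M)$ be the distance from $M(\la)$ to the matrices without this property. They showed that
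\begin{equation}\label{eq.old}
\delta(M)\ \ge\ \min_k\ \smin(S_k(M))/\sqrt{k},
\end{equation}
where $k$ takes one or two values next to $md/n$, and that equality holds if $md\le n$. They pointed out that \eqref{eq.old} is in general not sharp, since singular values ignore the structure of $S_k(M)$. In fact, the two sides can differ by a factor exponential in $m$ (Example \ref{ex.gap}).

For $n=1$, the radius $\delta(M)$ is a distance to uncontrollability, for which there are a formula \cite{Eis84} and efficient algorithms \cite{Gu00}. For two scalar polynomials, its relation with the Sylvester matrix is studied in \cite{BL98,FHRT}. For $n\ge2$ the indices can change while $M(\la)$ keeps full rank at every point, and no formula of that kind applies. Lower bounds for pencils follow from the tangent spaces of their orbits \cite{EEK97}, and upper bounds for distances of this type are usually sought by local optimization (see the survey \cite{NP26}). We know of no published estimate for general $m$, $n$, $d$ with a guaranteed ratio to $\delta(M)$.

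The goal of this paper is to give such an estimate and to determine how far it can be improved. We optimize \eqref{eq.old} over the bases of scalar polynomials in which $S_k(M)$ is written. This is a quasiconvex problem, whose value we call $\rho(M)$. For every $M(\la)$ with full-Sylvester-rank we prove that
\begin{equation}\label{eq.new}
\rho(M)\ \le\ \delta(M)\ \le\ \mathrm{poly}(md)\;\kappa(M)\;\rho(M),
\end{equation}
where $\kappa(M)$ is the inverse of the relative distance to a loss of rank at some point. If the size of a perturbation $E(\la)$ is taken to be $\max_\la\|M(\la)^\dagger E(\la)\|_2$, a weighted version of \eqref{eq.new} holds \emph{without} $\kappa(M)$. In the usual norm, no polynomial time algorithm can lower the power of $\kappa(M)$ unless $\mathrm P=\mathrm{NP}$. Perturbations are complex throughout. The polynomial in \eqref{eq.new} is large, and we have not tried to optimize it.

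Some of the ideas have a history. The scaling is the one used for the structured singular value \cite{PD93}, which is known to become exact after a lifting to many copies \cite{BFKT}. Section \ref{sec.scaled} adapts these facts to Sylvester matrices. For a square constant matrix whose entries are perturbed independently, Rump \cite{Rum99} proved that a scaling bound is correct up to a factor that depends only on the size. Here, instead, one block is repeated $k$ times, and no such factor exists (Remark \ref{rem.sharp}). The main new step is Theorem \ref{thm.descent}, which converts a perturbation of many copies of $M(\la)$ into a perturbation of one copy. Its proof regards the null-spaces of $M(\la)$ as a holomorphic family, as in \cite{MH78}. It corrects a smooth solution with a $\db$-equation, as is done in the corona problem \cite{Hor67} and in the similarity principle \cite{Vek62}.

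Section \ref{sec.prelim} fixes the notation. Section \ref{sec.scaled} introduces $\rho(M)$ and finds the exact radius of $I_r\otimes M(\la)$ for $r\ge md/n$. Section \ref{sec.descent} contains the passage to one copy, and Section \ref{sec.bounds} the two-sided bounds. NP-hardness is proved in Section \ref{sec.hard}. Section \ref{sec.equal} treats the case in which $n$ divides $md$, and Section \ref{sec.concl} gives the conclusions.

\section{Preliminaries}\label{sec.prelim}

Let $m,n,d$ be positive integers and $N=m+n$. We work in the space $\CC[\la]_d^{m\times N}$ of matrices $M(\la)=M_0+M_1\la+\cdots+M_d\la^d$, and we put $M(\infty)=M_d$ and $\wh\CC=\CC\cup\{\infty\}$. The Sylvester matrix $S_k(M)\in\CC^{(k+d)m\times kN}$ represents, in the monomial bases, the map $x(\la)\mapsto M(\la)x(\la)$ on polynomial vectors of degree less than $k$. Thus $S_1(M)$ is the block column of the coefficients $M_i$.

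We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, $(\cdot)^\dagger$ for the pseudoinverse, and $\sigma_1\ge\sigma_2\ge\cdots\ge\smin$ for singular values. As in \cite{VDD}, the norm of a polynomial matrix or vector is $\|E\|=\|S_1(E)\|_2$.

The columns of a polynomial matrix form a minimal basis if and only if the matrix has full column rank at every $\la\in\CC$ and its highest-column-degree coefficient matrix also has full column rank \cite{For75}. The same holds for rows. The right minimal indices of $M(\la)$ are the column degrees of a minimal basis of its right null-space. We call $M(\la)$ a \emph{robust minimal basis} if it has full row rank at every point of $\wh\CC$, that is, if it is a minimal basis with $\rank M_d=m$. In that case a right minimal basis, evaluated at any $\la\in\CC$, spans $\ker M(\la)$. The following facts are from \cite[Sections 2--4]{VDD}.

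\begin{theorem}\label{thm.known}
Let $M(\la)\in\CC[\la]_d^{m\times N}$ and $k'=\lceil md/n\rceil$. Put $\cK=\{k'\}$ if $k'=1$ or $n$ divides $md$, and $\cK=\{k'-1,k'\}$ otherwise.
\begin{itemize}
\item[\rm(a)] Let $M(\la)$ be a robust minimal basis. Its $n$ right minimal indices add up to $md$. The matrix $S_k(M)$ has full column rank if and only if all of them are at least $k$, and full row rank if and only if all of them are at most $k$.
\item[\rm(b)] $M(\la)$ has full-Sylvester-rank if and only if $S_k(M)$ has full rank for every $k\in\cK$. In this case it is a robust minimal basis.
\end{itemize}
\end{theorem}

For a robust minimal basis we also use the \emph{relative norm}
\[
\|E\|_M=\max_{\la\in\wh\CC}\|M(\la)^\dagger E(\la)\|_2 .
\]
It is unchanged when $M$ and $E$ are multiplied on the left by the same nonsingular constant matrix, so it does not depend on which minimal basis of the row space is chosen. Since $M+E=M(I+M^\dagger E)$ at every point, $M+E$ is a robust minimal basis whenever $\|E\|_M<1$.

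\begin{definition}
Let $\delta_k(M)$ be the minimum of $\|E\|$ over all $E(\la)\in\CC[\la]_d^{m\times N}$ such that $S_k(M+E)$ does not have full rank. The \emph{radius of robustness} is $\delta(M)=\min_{k\in\cK}\delta_k(M)$. The \emph{relative radii} $\delta_k^{\rm rel}(M)$ and $\delta^{\rm rel}(M)$ are defined in the same way with $\|E\|_M$.
\end{definition}

Put $\nu(\la)=[1,\la,\ldots,\la^d]$ and $\nu(\infty)=[0,\ldots,0,1]$, and define
\[
\gamma(M)=\min_{\la\in\wh\CC}\frac{\sigma_m(M(\la))}{|\nu(\la)|},\qquad \kappa(M)=\frac{\|M\|}{\gamma(M)} .
\]

\begin{lemma}\label{lem.norms}
If $M(\la)$ is a robust minimal basis, then
\[
\gamma(M)\,\|E\|_M\ \le\ \|E\|\ \le\ \sqrt{d+1}\,\|M\|\,\|E\|_M .
\]
Moreover $\delta(M)\le\gamma(M)$, with equality if $n=1$.
\end{lemma}

\begin{proof}
The first inequality follows from $\|E(\la)\|_2\le|\nu(\la)|\,\|E\|$. The second follows from $E=M(M^\dagger E)$ and $\|E\|\le\max_{|\la|=1}\|E(\la)\|_2$. Let the minimum $\gamma(M)$ be attained at $\mu$, and let $u$ be a unit left singular vector for $\sigma_m(M(\mu))$. The perturbation $E(\la)=-uu^*M(\mu)\,\nu(\la)\nu(\mu)^*/|\nu(\mu)|^2$ has norm $\gamma(M)$, and $M+E$ loses rank at $\mu$. Finally, if $n=1$, every robust minimal basis has full-Sylvester-rank by Theorem \ref{thm.known}(a).
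\end{proof}

We also need the following inequality for scalar polynomials $f$ of degree less than $k$:
\begin{equation}\label{eq.linfactor}
\|(\alpha+\beta\la)f\|\ \ge\ \frac{|(\alpha,\beta)|\,\|f\|}{\sqrt2\,k}.
\end{equation}
Indeed, by symmetry let $|\alpha|\ge|\beta|$. The first $k$ rows of the multiplication matrix then form a bidiagonal matrix whose inverse has norm at most $k/|\alpha|$.

\begin{example}\label{ex.gap}
Let $L_k(\la)$ be the $k\times(k+1)$ pencil with rows $-e_i^T+\la e_{i+1}^T$, $i=0,\ldots,k-1$. The smallest eigenvalue of the tridiagonal matrix $L_k(\la)L_k(\la)^*$ is $1+|\la|^2-2|\la|\cos\frac{\pi}{k+1}$. Hence $\delta(L_k)=\gamma(L_k)=\sqrt2\sin\frac{\pi}{2k+2}$, and $M(\la)=L_k(2\la)$ satisfies $\delta(M)=\gamma(M)\ge\gamma(L_k)\ge\sqrt2/(k+1)$. On the other hand, $M(\la)$ maps $[(2\la)^{k-1},\ldots,2\la,1,0]^T$ to a vector of norm $1$. So the right-hand side of \eqref{eq.old} is at most $2^{1-k}$.
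\end{example}

\section{Scaled Sylvester matrices and an exact formula}\label{sec.scaled}

To treat the two norms together, we fix a nonsingular weight $\Gamma$ of order $(d+1)m$. We put $\|E\|_\Gamma=\|\Gamma S_1(E)\|_2$ and denote the corresponding distances by $\delta_k^\Gamma$. A perturbation $\wt E$ of $I_r\otimes M$ has $r$ block rows $\wt E_j$ of size $m\times rN$. Its norm $\|\wt E\|_\Gamma$ is the spectral norm of the matrix obtained by stacking the $\Gamma S_1(\wt E_j)$. For $\Gamma=I$ these are the usual norms, and we omit $\Gamma$.

Let $J_a$ be the $(k+d)m\times(d+1)m$ matrix that places its argument in the block rows $a,\ldots,a+d$. The matrix $A=[\,J_0\Gamma^{-1}\ \cdots\ J_{k-1}\Gamma^{-1}]$ has full row rank, and
\begin{equation}\label{eq.factor}
S_k(E)=A\,(I_k\otimes\Gamma S_1(E)).
\end{equation}

\begin{definition}
For a positive definite $k\times k$ matrix $W$, let $\Phi(W)=A(W\otimes I)A^*$. The \emph{scaled Sylvester matrix} and its optimal singular value are
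\[
S_k^W(M)=\Phi(W)^{-1/2}\,S_k(M)\,(W^{1/2}\otimes I_N),\qquad
\rho_k^\Gamma(M)=\sup_{W\succ0}\smin\big(S_k^W(M)\big).
\]
We put $\rho^\Gamma(M)=\min_{k\in\cK}\rho_k^\Gamma(M)$.
\end{definition}

Let $T_i$ be the matrix of multiplication by $\la^i$ on scalar polynomials. If $\Gamma=I$, then $\Phi(W)=\Phi_0(W)\otimes I_m$, where $\Phi_0(W)=\sum_{i=0}^dT_iWT_i^*$. So $S_k^W(M)$ is the Sylvester matrix written in other bases of scalar polynomials. Since $\Phi_0(I)\preceq kI$, the number $\rho(M)$ is at least the right-hand side of \eqref{eq.old}.

Write $S=S_k(M)$, and call $S$ \emph{tall} if it has more rows than columns and \emph{wide} otherwise. We define a vector space $\cP$ of pairs $(X,Z)$ of matrices with $k$ columns:
\[
\cP=\begin{cases}
\{(X,Z):\ S\vect X=A\vect Z\}&\text{if $S$ is tall},\\
\{(X,Z):\ \vect X=A^*y,\ \vect Z=S^*y\ \text{ for some }y\}&\text{if $S$ is wide}.
\end{cases}
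\]

\begin{lemma}\label{lem.lmi}
Let $\eta\ge0$.
\begin{itemize}
\item[\rm(a)] $\delta_k^\Gamma(I_r\otimes M)\le\eta$ if and only if there are $r$ pairs $(X_j,Z_j)\in\cP$, not all zero, such that $\sum_j(Z_j^*Z_j-\eta^2X_j^*X_j)\preceq0$.
\item[\rm(b)] Put $V=W^{-T}$ if $S$ is tall and $V=W^T$ if $S$ is wide. Then $\smin(S_k^W(M))>\eta$ if and only if
\begin{equation}\label{eq.lmi}
\tr V(Z^*Z-\eta^2X^*X)>0\quad\text{for all nonzero }(X,Z)\in\cP .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Proof of (a). Let first $r=1$ and $\Delta=\Gamma S_1(E)$. If $S$ is tall, \eqref{eq.factor} shows that $S_k(M+E)\vect X=0$ if and only if $(X,-\Delta X)\in\cP$. If $S$ is wide, then $y^*S_k(M+E)=0$ if and only if the pair defined by $y$ satisfies $Z=-\Delta^*X$. A matrix of norm at most $\eta$ that maps $X$ to $-Z$ exists if and only if $Z^*Z\preceq\eta^2X^*X$. For general $r$ the argument is the same, with $X$ and $Z$ obtained by stacking the $X_j$ and the $Z_j$.

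Proof of (b). In the wide case both conditions say that $S(W\otimes I)S^*\succ\eta^2A(W\otimes I)A^*$. In the tall case the first one says that $x^*S^*\Phi(W)^{-1}Sx>\eta^2x^*(W^{-1}\otimes I)x$ for all $x\ne0$. The left-hand side is the minimum of $z^*(W^{-1}\otimes I)z$ subject to $Az=Sx$, which gives \eqref{eq.lmi}.
\end{proof}

Condition \eqref{eq.lmi} is a linear matrix inequality in the $k\times k$ matrix $V$. Its duality theory gives an exact formula. For $k'=1$ this formula reduces to \cite[Corollary 6.8]{VDD}.

\begin{theorem}\label{thm.exact}
For every $M(\la)\in\CC[\la]_d^{m\times N}$ and all $k,r\ge1$, we have $\rho_k^\Gamma(M)\le\delta_k^\Gamma(I_r\otimes M)$, with equality if $r\ge k$. In particular, $\delta(I_r\otimes M)=\rho(M)$ for $r\ge k'$.
\end{theorem}

\begin{proof}
The conditions in parts (a) and (b) of Lemma \ref{lem.lmi} exclude each other, which proves the inequality. Now let $\eta=\rho_k^\Gamma(M)$. There is a real linear map $\mathcal T$, from Hermitian operators on $\cP$ to Hermitian $k\times k$ matrices, that sends $ww^*$ to $Z^*Z-\eta^2X^*X$ for $w=(X,Z)$. The positive semidefinite operators of trace $1$ have a compact convex image under $\mathcal T$. If this image contained no negative semidefinite matrix, strict separation would give a $V\succeq0$ satisfying \eqref{eq.lmi}. A nearby $V\succ0$ would also satisfy it, contrary to the choice of $\eta$.

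So there is $R\succeq0$ with $\tr R=1$ and $\mathcal T(R)\preceq0$. Take one of least rank $q$. We use the rank reduction of \cite{Pat98}. If $q>k$, then $q^2>k^2+1$, so some nonzero traceless Hermitian $H$ supported on the range of $R$ has $\mathcal T(H)=0$. Moving $R$ along $H$ until an eigenvalue vanishes lowers the rank. Thus $q\le k$, and Lemma \ref{lem.lmi}(a) applies for all $r\ge k$. Finally, $M$ and $I_r\otimes M$ have the same set $\cK$.
\end{proof}

\begin{example}\label{ex.kron}
Up to permutations, the minimal bases in block Kronecker linearizations \cite{DLPV} are the pencils $I_r\otimes L_k(\la)$. We claim that
\[
\delta(I_r\otimes L_k)=\rho(L_k)=\sqrt2\,\sin\frac{\pi}{4k}\qquad\text{for all }r\ge2 .
\]
Here $\cK=\{k\}$. Index $y$ by a degree $0\le b\le k$ and a row $0\le i<k$. For each $c$ put $t_b=y_{b,c-b}$, taken as zero if $c-b$ is out of range. Then $t_0=0$ or $t_k=0$. This sequence contributes $\sum_{b<k}|t_{b+1}-t_b|^2$ to $\tr Z^*Z$ and $\sum_{b<k}(|t_b|^2+|t_{b+1}|^2)$ to $\tr X^*X$. Reflecting it about its other end gives a Dirichlet problem of length $2k$, so the ratio is at least $1-\cos\frac{\pi}{2k}=2\sin^2\frac{\pi}{4k}$. Thus $W=I$ gives the lower bound. As $\Phi_0(I)\succeq I$, it also gives $\smin(S_k(L_k))\ge1/(2k)$.

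For the upper bound take the two pairs given by $c=k-1$, $t_b=\cos\frac{\pi b}{2k}$ and by $c=k$, $t_b=\sin\frac{\pi b}{2k}$. They satisfy $\sum X_j^*X_j=2I$ and $\sum Z_j^*Z_j=(2-2\cos\frac{\pi}{2k})I$.

The case $k=3$, $r=2$ is \cite[Example 6.7]{VDD}. There the bound \eqref{eq.old} is about $0.2569$, and the true radius is about $0.3660$. Comparison with Example \ref{ex.gap} shows that $\rho(L_k)<\delta(L_k)$ for $k>1$.
\end{example}

\section{From several copies of a minimal basis to one}\label{sec.descent}

By Theorem \ref{thm.exact}, the quality of the scaled bound depends on how much more fragile $I_r\otimes M$ can be than $M$. The next theorem shows that in the relative norm the loss is polynomial, however ill conditioned $M$ is. We put
\[
\Theta_r=C_0\,r^5(md)^3,
\]
where $C_0$ is an absolute constant. The value $C_0=10^{11}$ suffices.

\begin{theorem}\label{thm.descent}
Let $M(\la)\in\CC[\la]_d^{m\times N}$ be a robust minimal basis, let $\wh M=I_r\otimes M$, and let $\wt E(\la)\in\CC[\la]_d^{rm\times rN}$. Suppose that $S_k(\wh M+\wt E)$ does not have full column (resp., row) rank. Then there is $E(\la)\in\CC[\la]_d^{m\times N}$ such that $S_k(M+E)$ does not have full column (resp., row) rank and
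\[
\|E\|_M\le\Theta_r\,\|\wt E\|_{\wh M}.
\]
\end{theorem}

In the column case, the plan is as follows. We combine the $r$ blocks of a null vector of $\wh M+\wt E$ at random and project the result onto $\ker M(\la)$. This gives a null vector of $M$ that is only approximately holomorphic. A factor close to the identity makes it holomorphic, and the inverse factor perturbs $M$. The difficulty is that the random combination can vanish. We therefore choose the projection to be holomorphic wherever the combination is small.

In this section $\db=\partial/\partial\bar\la$, the symbol $dA$ denotes area, and $\Pi(\la)$ is the orthogonal projector onto $\ker M(\la)$. The proof uses three lemmas.

\begin{lemma}\label{lem.gauge}
Let $a:\CC\to\CC^{N\times N}$ be smooth, with $Ma=0$. Suppose that the integral of $\|a\|_2$ along every straight line is at most $\ell<1/2$. Then there is a smooth $h$ with $\db h=ah$ and $\|h(\la)-I\|_2\le2\ell$ on $\CC$. Moreover, $Mh=M+E$ with $E(\la)\in\CC[\la]_d^{m\times N}$ and $\|E\|_M\le2\ell$.
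\end{lemma}

\begin{proof}
Polar coordinates centered at $\la$ give $\frac1\pi\int\|a(z)\|_2\,|\la-z|^{-1}dA(z)\le\ell$. By the contraction principle, the equation
\[
h(\la)=I+\frac1\pi\int\frac{a(z)h(z)}{\la-z}\,dA(z)
\]
has a bounded solution, with $\|h-I\|_2\le\ell/(1-\ell)$. It satisfies $\db h=ah$ as a distribution, so it is smooth by elliptic regularity. Since $\db(Mh)=Mah=0$, the function $Mh$ is entire. It is $O(|\la|^d)$, so it is a polynomial of degree at most $d$. Finally, $M^\dagger E=(I-\Pi)(h-I)$.
\end{proof}

Let $p(\la)$ be a polynomial vector of degree $D\ge1$ with no zeros. Denote by $\vartheta(\la,\mu)$ the sine of the angle between the complex lines spanned by $p(\la)$ and $p(\mu)$. This is a pseudometric, and
\[
\vartheta(\la,\mu)=p^\#(\la)\,|\la-\mu|+o(|\la-\mu|),\qquad\text{where }\ p^\#=|(I-pp^\dagger)p'|\,/\,|p| .
\]
The next lemma consists of versions of two classical facts: Spijker's length bound and Lelong's area bound.

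\begin{lemma}\label{lem.curve}
{\rm(a)} The integral of $p^\#$ along any straight line is at most $4D$.

{\rm(b)} For $0<\tau<1$ there is a set of at most $4D/\tau^2$ points of $\CC$ such that every $\la\in\CC$ is at $\vartheta$-distance less than $\tau$ from one of them.
\end{lemma}

\begin{proof}
Proof of (a). By Spijker's lemma on the sphere \cite{WT94}, a scalar rational function $f$ of degree at most $D$ satisfies $\int|f'|/(1+|f|^2)\le\pi D$ along any line. Let $f$ be the quotient of the two entries of $\Omega p$, where $\Omega$ is a standard complex Gaussian matrix with two rows. At a fixed point, $|f'|/(1+|f|^2)$ has the law of $p^\#\,|\det[g_1\ g_2]|/|g_1|^2$, with $g_1,g_2$ independent standard Gaussian vectors in $\CC^2$. Its mean is $\frac\pi4p^\#$. Taking expectations proves (a).

Proof of (b). The measure $\omega=\frac1{4\pi}\nabla^2\log|p|^2\,dA$ is nonnegative and has total mass $D$. Fix $\mu\in\CC$. After a unitary change of coordinates, $p=(p_1,p_\perp)$ with $p_1$ scalar and $p_\perp(\mu)=0$. The rational vector $w=p_\perp/p_1$ is not constant, and $\vartheta(\cdot,\mu)^2=|w|^2/(1+|w|^2)$. Let $U=\{\vartheta(\cdot,\mu)<x\}\subset\wh\CC$, where $x\in(0,1)$ is a regular value. Then $w$ is holomorphic near the closure of $U$, and Green's formula gives
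\[
\omega(U)=\frac1{4\pi}\oint_{\partial U}\partial_{\mathbf n}\log(1+|w|^2)=\frac{x^2}{4\pi}\oint_{\partial U}\partial_{\mathbf n}\log|w|^2\ \ge\ x^2 .
\]
The last step holds because $\log|w|^2$ is subharmonic in $U$ and $w(\mu)=0$. By monotonicity the bound holds for all $x\in(0,1)$. Points at mutual distances at least $\tau$ have disjoint open balls of radius $\tau/2$, so there are at most $4D/\tau^2$ of them. A maximal set of such points has the required property.
\end{proof}

For a unit vector $g\in\CC^r$ we write $C_g=g^*\otimes I_N$.

\begin{lemma}\label{lem.proj}
Let $Q(\la)$, $\la\in\CC$, be a smooth family of orthogonal projectors of rank one on $\CC^{rN}$. Suppose that, for all $\la,\mu\in\CC$,
\begin{equation}\label{eq.lip}
\|\Pi(\la)-\Pi(\mu)\|_2\le\vartheta(\la,\mu),\qquad\|Q(\la)-Q(\mu)\|_2\le2\vartheta(\la,\mu).
\end{equation}
Put $\tau=1/(3200\,rD)$. Then there are a unit vector $g\in\CC^r$ and a smooth family $P(\la)$ of oblique projectors onto $\ker M(\la)$ such that, with $\theta(\la)=\|C_gQ(\la)\|_2$:
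\begin{itemize}
\item[\rm(a)] $\theta(0)\ge\tau$;
\item[\rm(b)] $\|P\|_2\le2$ and $\|\db P\|_2\le5p^\#/\tau$ on $\CC$;
\item[\rm(c)] $\db P=0$ wherever $\theta<\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $g$ uniformly distributed on the unit sphere. For fixed $\la$, the variable $\theta(\la)^2$ has the law of $\sum_j\beta_j|g_j|^2$ for some $\beta_j\ge0$ with sum $1$. If this sum is at most $x^2$, the indices with $|g_j|^2\le2x^2$ carry at least half of the weight. Since $\Pr(|g_j|^2\le y)\le ry$, Markov's inequality gives
\[
\Pr(\theta(\la)\le x)\le4rx^2 .
\]
Let $b$ be the number of points of the set in Lemma \ref{lem.curve}(b) at which $\theta\le5\tau$. Its mean is at most $400\,rD$. So we can fix $g$ such that $b\le800\,rD$ and (a) holds.

By \eqref{eq.lip}, the open set $\{\theta<3\tau\}$ is covered by the $\vartheta$-balls of radius $\tau$ around those $b$ points. Let $U$ be a connected component of this set and fix $\mu\in U$. The values of $\vartheta(\cdot,\mu)$ on $U$ form an interval that contains $0$ and is covered by $b$ intervals of length $2\tau$. Hence $\|\Pi(\la)-\Pi(\mu)\|_2\le2\tau b\le1/2$ on $U$. Therefore the projector $P_0(\la)$ onto $\ker M(\la)$ along $(\ker M(\mu))^\perp$ exists on $U$ and has norm at most $2$. It is holomorphic, because it equals $X(\la)\big(X(\mu)^*X(\la)\big)^{-1}X(\mu)^*$ for a right minimal basis $X$ of $M$. We define $P_0$ in this way on every component.

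Let $\psi$ be a smooth nonincreasing function, equal to $1$ on $[0,\tau]$ and to $0$ on $[2\tau,\infty)$, with $|\psi'|\le2/\tau$. Since $\theta^2=\tr C_gQC_g^*$ is smooth, so is $\chi=\psi(\theta)$. Put $P=(1-\chi)\Pi+\chi P_0$. This is a smooth projector onto $\ker M(\la)$ of norm at most $2$, and
\[
\db P=(1-\chi)\,\db\Pi+(\db\chi)\,P_0(I-\Pi).
\]
This proves (c). By \eqref{eq.lip}, $\|\db\Pi\|_2\le p^\#$ and $|\db\chi|=\frac12|\nabla\chi|\le2p^\#/\tau$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.descent}]
Let $\eps=\|\wt E\|_{\wh M}$. If $\Theta_r\eps\ge1$, take $E=-M$. So assume $\Theta_r\eps<1$. Then $\wt M=\wh M+\wt E$ is a robust minimal basis. Let $Y=[y_1\ \cdots\ y_{rn}]$ be a right minimal basis of $\wt M$, ordered by increasing degree. By Theorem \ref{thm.known}(a), the degrees add up to $rmd$. Also, $\deg y_1\le k-1$ in the column case and $\deg y_{rn}\ge k+1$ in the row case.

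\smallskip
\emph{Step 1: the projector.} Let $\Pi_j(\la)$ be the orthogonal projector onto the span of $y_1(\la),\ldots,y_j(\la)$. Put $Q=\Pi_j-\Pi_{j-1}$, with $j=1$ in the column case and $j=rn$ in the row case. Let $p$ be the Kronecker product of the vectors of maximal minors of three minimal bases: a right minimal basis of $M$, the matrix $[y_1\cdots y_j]$, and the matrix $[y_1\cdots y_{j-1}]$. An empty basis contributes the factor $1$. Then $p$ has no zeros, and its degree satisfies $1\le D\le3rmd$.

By the Cauchy--Binet formula, the cosine of the angle between $p(\la)$ and $p(\mu)$ is the product of the cosines of all principal angles of the three pairs of subspaces. So each of $\Pi$, $\Pi_j$, $\Pi_{j-1}$ changes by at most $\vartheta(\la,\mu)$ between $\la$ and $\mu$, and \eqref{eq.lip} holds. Take $\tau,g,\theta,P$ from Lemma \ref{lem.proj}. The choice of $C_0$ gives $320D/\tau^2\le\Theta_r$. In particular $\eps\le\tau/20$.

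Put $\wh P=I_r\otimes P$ and $\wh\Pi=I_r\otimes\Pi$. Applying $\db$ to $Px=x$, for polynomial null vectors $x$ of $M$, shows that $(\db P)\Pi=0$. If $v\in\ker\wt M(\la)$, then $(I-\wh\Pi)v=-\wh M^\dagger\wt Ev$. Consequently
\begin{equation}\label{eq.close}
|(I-\wh\Pi)v|\le\eps|v|,\qquad|\wh Pv-v|\le3\eps|v|,\qquad|(\db\wh P)v|\le\eps\|\db P\|_2\,|v| .
\end{equation}

\smallskip
\emph{Step 2: the column case.} Put $s=C_g\wh Py_1$. Then $Ms=0$, hence $M\db s=0$, and $s=O(|\la|^{k-1})$. By \eqref{eq.close}, $|\db s|\le\eps\|\db P\|_2|y_1|$. As $\theta=|C_gy_1|/|y_1|$, we also have $|s|\ge\tau|y_1|/2$ wherever $\theta\ge\tau$. Define
\[
a=(\db s)\,s^*/|s|^2\quad\text{where }\theta\ge\tau,\qquad a=0\quad\text{where }\theta<\tau .
\]
Since $\db s=0$ wherever $\theta<\tau$, the function $a$ is smooth and $\db s=as$ on all of $\CC$. Moreover,
\begin{equation}\label{eq.abound}
Ma=0,\qquad\|a\|_2\le8\eps\|\db P\|_2/\tau\le40\,\eps\,p^\#/\tau^2 .
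\end{equation}
By Lemma \ref{lem.curve}(a), we may apply Lemma \ref{lem.gauge} with $\ell=160\,\eps D/\tau^2\le\Theta_r\eps/2$. We obtain $h$ and $E$ with $Mh=M+E$ and $\|E\|_M\le\Theta_r\eps$, and $h^{-1}$ is bounded. The vector $x=h^{-1}s$ satisfies $\db x=0$ and $x=O(|\la|^{k-1})$. So it is a polynomial of degree less than $k$. It is nonzero at $\la=0$, and $(M+E)x=Ms=0$. This settles the column case.

\smallskip
\emph{Step 3: the row case.} By \eqref{eq.close}, $\wh P$ maps $\ker\wt M(\la)$ bijectively onto $\ker\wh M(\la)$, with $|\wh Pv|\ge|v|/2$. Let $\xi$ and $\wh z$ be the last rows of $Y^\dagger$ and of $(\wh PY)^\dagger$, respectively. Both are smooth, $\wh z=\wh z\,\wh\Pi$, and $\xi^*$ spans the range of $Q$. Since $Y$ is column reduced, $\xi=O(|\la|^{-\deg y_{rn}})=O(|\la|^{-k-1})$.

For $v\in\ker\wt M(\la)$ we have $\wh z\wh Pv=\xi v$, so $|(\wh z-\xi)\wh Pv|\le3\eps|\xi||v|$. Hence $|(\wh z-\xi)\wh\Pi|\le6\eps|\xi|$. Also $|(\wh z-\xi)(I-\wh\Pi)|\le\eps|\xi|$, by \eqref{eq.close} applied to $v=\xi^*$. Thus
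\[
|\wh z-\xi|\le7\eps|\xi|\le\tau|\xi|/2 .
\]
The row $\wh z\wh PY$ is constant and $Y$ is holomorphic, so $(\db\wh z)\wh PY=-\wh z(\db\wh P)Y$. With \eqref{eq.close} this gives $|(\db\wh z)\wh\Pi|\le4\eps\|\db P\|_2|\xi|$.

Put $z=\wh zC_g^*$. Then $z=z\Pi$, $z=O(|\la|^{-k-1})$, and $|(\db z)\Pi|\le4\eps\|\db P\|_2|\xi|$. As $\theta=|\xi C_g^*|/|\xi|$, we have $|z|\ge\tau|\xi|/2$ wherever $\theta\ge\tau$. Define
\[
a=-z^*(\db z)\Pi/|z|^2\quad\text{where }\theta\ge\tau,\qquad a=0\quad\text{where }\theta<\tau .
\]
As before, $a$ is smooth and satisfies \eqref{eq.abound}, and $(\db z+za)\Pi=0$ on $\CC$. Lemma \ref{lem.gauge} gives $h$ and $E$ with $Mh=M+E$ and $\|E\|_M\le\Theta_r\eps<1$. In particular $M+E$ is a robust minimal basis.

Suppose that $S_k(M+E)$ has full row rank. Then every column $x$ of a right minimal basis of $M+E$ has degree at most $k$. Since $hx\in\ker M(\la)$,
\[
\db(zhx)=(\db z+za)\,hx=0 .
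\]
So $zhx$ is entire and $O(|\la|^{-1})$, and therefore zero. The vectors $h(0)x(0)$ span $\ker M(0)$, so $z(0)=z(0)\Pi(0)=0$. This contradicts $\theta(0)\ge\tau$.
\end{proof}

\section{Two-sided bounds for the radius of robustness}\label{sec.bounds}

We can now prove the main result. It holds for every $k$. By Theorem \ref{thm.known}(a), it therefore also covers the distance to a right minimal index below or above any given threshold, whether or not $M(\la)$ has full-Sylvester-rank.

\begin{theorem}\label{thm.main}
Let $M(\la)\in\CC[\la]_d^{m\times N}$ be a robust minimal basis. Let $\Gamma$ and $\alpha,\beta>0$ satisfy $\alpha\|e\|_M\le\|e\|_\Gamma\le\beta\|e\|_M$ for all $e(\la)\in\CC[\la]_d^{m\times1}$. Then, for every $k\ge1$,
\[
\rho_k^\Gamma(M)\ \le\ \delta_k^\Gamma(M)\ \le\ \beta\,\delta_k^{\rm rel}(M)\ \le\ \frac\beta\alpha\,\Theta_k\,\rho_k^\Gamma(M).
\]
\end{theorem}

\begin{proof}
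The first inequality is in Theorem \ref{thm.exact}. Each of the two norms of a matrix $E$ is the maximum of the same norm of $Ev$ over constant unit vectors $v$. This gives the second inequality. By Theorem \ref{thm.exact} with $r=k$, there is $\wt E$ with $\|\wt E\|_\Gamma=\rho_k^\Gamma(M)$ such that $S_k(\wh M+\wt E)$ is rank deficient. A column with blocks $e_1,\ldots,e_r$ satisfies
\[
\max_\la\sum_j|M(\la)^\dagger e_j(\la)|^2\le\sum_j\|e_j\|_M^2\le\alpha^{-2}\sum_j\|e_j\|_\Gamma^2 .
\]
So $\|\wt E\|_{\wh M}\le\rho_k^\Gamma(M)/\alpha$, and Theorem \ref{thm.descent} gives the third inequality.
\end{proof}

\begin{corollary}\label{cor.main}
Let $M(\la)\in\CC[\la]_d^{m\times N}$ have full-Sylvester-rank, and put $\Theta=\Theta_{k'}\le C_0(md)^8$.
\begin{itemize}
\item[\rm(a)] $\rho(M)\le\delta(M)\le\sqrt{d+1}\;\Theta\,\kappa(M)\,\rho(M)$.
\item[\rm(b)] $\delta(M)^2\le\sqrt{d+1}\;\Theta\,\|M\|\,\rho(M)$.
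\item[\rm(c)] Let $\{e:\|e\|_\Gamma\le1\}$ be the ellipsoid of least volume that contains $\{e:\|e\|_M\le1\}$. Then
\[
\rho^\Gamma(M)\le\delta^{\rm rel}(M)\le\sqrt{2(d+1)m}\;\Theta\,\rho^\Gamma(M).
\]
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem \ref{thm.main} and Lemma \ref{lem.norms}. Part (b) follows from (a) and $\delta(M)\le\gamma(M)$. The ellipsoid in (c) is unique, so it is invariant under multiplication by unimodular scalars and is given by a Hermitian form. John's theorem allows $\beta=1$ and $\alpha=(2(d+1)m)^{-1/2}$.
\end{proof}

To compute these bounds in polynomial time, we must know that the scalings $W$ are not too ill conditioned.

\begin{lemma}\label{lem.cond}
Let $k\in\cK$ and $\smin(S_k^W(M))>\eta>0$. Then, for $1\le j<k$,
\[
\sigma_{j+1}(W)\ \ge\ \left(\frac{\eta}{(2k+2d)^d\,\|\Gamma\|_2\,\|S_k(M)\|_2}\right)^2\sigma_j(W).
\]
\end{lemma}

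\begin{proof}
For $H\succ0$ of order $q$, let $\Psi(H)=T_0HT_0^*+T_1HT_1^*$, which has order $q+1$. Let $U$ consist of $j$ leading orthonormal eigenvectors of $H$. A perturbation of norm $\sigma_{j+1}([T_0U\ \ T_1U])$ reduces the rank of $[T_0U\ \ T_1U]$ to at most $j$. A square pencil is singular at some point of $\wh\CC$, so the perturbed matrix annihilates a unit vector of the form $(\alpha v,\beta v)$. By \eqref{eq.linfactor}, that singular value is at least $1/(\sqrt2q)$. Hence $\sigma_{j+1}(\Psi(H))\ge\sigma_j(H)/(2q^2)$. Iterating, and using $\Psi^d(W)\preceq2^d\Phi_0(W)$, we get
\begin{equation}\label{eq.shift}
\sigma_{j+d}(\Phi_0(W))\ge(2k+2d)^{-2d}\,\sigma_j(W).
\end{equation}

Put $\eta'=\eta/\|\Gamma\|_2$, and note that $\Phi(W)\succeq\|\Gamma\|_2^{-2}\,\Phi_0(W)\otimes I_m$. If $S$ is wide, then $S(W\otimes I_N)S^*\succeq\eta'^2\,\Phi_0(W)\otimes I_m$. Compare the eigenvalues of index $(j+d)m$, which exceeds $jN$ because $j<k=k'$. If $S$ is tall, then $S^*(\Phi_0(W)^{-1}\otimes I_m)S\succeq\eta'^2\,W^{-1}\otimes I_N$. Compare the eigenvalues of index $(k-j)N$, which exceeds $(k-j)m$. In both cases $\eta'^2\sigma_{j+d}(\Phi_0(W))\le\|S\|_2^2\,\sigma_{j+1}(W)$, and \eqref{eq.shift} completes the proof.
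\end{proof}

\begin{theorem}\label{thm.algo}
Let $M(\la)$ have full-Sylvester-rank and coefficients in $\mathbb Q(\mathrm i)$. In deterministic polynomial time one can approximate $\delta(M)$ within a factor $4\sqrt{d+1}\,\Theta\,\kappa(M)$, and $\delta^{\rm rel}(M)$ within a factor polynomial in $md$.
\end{theorem}

\begin{proof}
Call a positive number \emph{tame} if the modulus of its logarithm is bounded by a fixed polynomial in the length of the input. Let $\Gamma$ be rational, of polynomial length, and let $k\in\cK$. The number $\rho_k^\Gamma(M)$ is tame, because it lies between $\smin(S_k^I(M))$ and $\|M\|_\Gamma$. For a tame $\eta$, consider the concave function
\[
V\ \mapsto\ \min\{\tr V(Z^*Z-\eta^2X^*X):\ (X,Z)\in\cP,\ \|X\|_F^2+\|Z\|_F^2=1\}
\]
on the set $\{V\succeq0,\ \tr V=1\}$. If $\rho_k^\Gamma(M)\le\eta$, its maximum is at most $0$. If $\rho_k^\Gamma(M)>2\eta$, take $V\succ0$ satisfying \eqref{eq.lmi} for $2\eta$. The value at this $V$ is at least $\min\{1/2,\eta^2\}\,\smin(V)$, which is tame by Lemma \ref{lem.cond}. The ellipsoid method \cite[Chapter 4]{GLS} separates the two cases in polynomial time. Letting $\eta$ run over powers of $2$ gives $\rho_k^\Gamma(M)$ within a factor $4$. With $\Gamma=I$ this proves the first claim.

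For the second claim we must find $\Gamma$. A vector $e(\la)$ satisfies $\|e\|_M\le1$ if and only if $\det(MM^*-ee^*)\ge0$ on $\CC$. This is a polynomial inequality in two real variables, so it can be decided in polynomial time \cite{BPR}. By Lemma \ref{lem.norms} and $\gamma(M)\ge\rho(M)$, the unit ball of $\|\cdot\|_M$ lies between two Euclidean balls of tame radii. For such a body, an ellipsoid that approximates it within a factor polynomial in the dimension can be computed in polynomial time \cite[Chapter 4]{GLS}. If $q$ is its real quadratic form, then $q(e)+q(\mathrm ie)$ is a Hermitian form with the same property. Take for $\Gamma$ a rational approximation of its square root, and apply Theorem \ref{thm.main}.
\end{proof}

\section{The dependence on the condition number cannot be improved}\label{sec.hard}

The factor $\kappa(M)$ in Theorem \ref{thm.algo} is not a defect of the scaling method.

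\begin{theorem}\label{thm.hard}
Fix $0<\epsilon<1$ and a polynomial $q$. For pencils $M(\la)$ with rational coefficients and full-Sylvester-rank, it is NP-hard to compute a number between $\delta(M)$ and $q(N)\,\kappa(M)^{1-\epsilon}\,\delta(M)$.
\end{theorem}

As in the hardness proofs for robust stability in \cite{Nem93}, we reduce from \textsc{Partition}. Given positive integers $a_0,\ldots,a_l$, with $l\ge1$, this NP-complete problem asks for signs $w_i=\pm1$ with $\sum a_iw_i=0$. In this section $C$ denotes positive numbers, not always the same, that are bounded by fixed polynomials in $\sum a_i$.

Put $k=2l+2$. For a polynomial vector $z(\la)$ with entries $z_0,\ldots,z_l$ of degree less than $k$, let $Z_{ij}$ be the coefficient of $\la^{2j}$ in $z_i$, for $0\le i,j\le l$. Let $\cF(z)\in\CC^s$ list the following linear forms:
\[
\text{all coefficients of odd degree of }z,\qquad Z_{ij}-Z_{ji},\qquad Z_{ii}-Z_{00},\qquad\sum_ia_iZ_{i0}.
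\]
Note that $s\ge k$.

\begin{lemma}\label{lem.gap}
If there is no partition, then $|\cF(uf)|\ge\|u\|\,\|f\|/C$ for all vectors $u(\la)$ of degree at most $1$ and all scalar polynomials $f(\la)$ of degree at most $k-2$.
\end{lemma}

\begin{proof}
Let $\|u\|=\|f\|=1$ and $\eta=|\cF(uf)|$. The coefficient matrix of $uf$ is $UT$. Here the two columns of $U$ are the coefficients of $u$, and the two rows of $T$ are the coefficients of $f$ and $\la f$. The columns of $T$ of odd degree form a matrix of Frobenius norm $1$, so $\sigma_2(U)\le\eta$. Hence every $2\times2$ minor of $Z$ has modulus at most $2\eta$. It follows that $|Z_{ij}^2-Z_{00}^2|\le C\eta$ for all $i,j$.

By \eqref{eq.linfactor}, $\|Z\|_F^2\ge1/(2k^2)-\eta^2$. So either $\eta\ge1/C$ or $|Z_{00}|\ge1/C$. In the second case each $Z_{i0}/Z_{00}$ is within $C\eta$ of a sign $w_i$. Then $1\le|\sum a_iw_i|\le C\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.hard}]
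Let $L=I_s\otimes L_k$. By Example \ref{ex.kron}, $S_k(L)$ is square and $\smin(S_k(L))\ge1/(2k)$. To a vector $y=(y_0,\ldots,y_{k-1})$ of degree less than $k$, assign the coefficient of $\la^{k-1}$ in $\sum_i\la^iy_i$. If $y=L_kx$, this sum is $\la^kx_k-x_0$. By a dimension count, the kernel of this linear form is the range of $S_{k-1}(L_k)$. Applying the form to each of the $s$ blocks gives a map $\Lambda$ onto $\CC^s$ whose kernel is the range of $S_{k-1}(L)$.

There is a unique constant matrix $B=[b_0\ \cdots\ b_l]$, with $sk$ rows, such that $\Lambda(Bz)=\cF(z)$ for all $z$ of degree less than $k$. Its entries are the integer coefficients of $\cF$. Its rows include those of $I_{l+1}$, so $B_1=[b_1\ \cdots\ b_l]$ has $\smin(B_1)\ge1$. For a rational $0<\zeta\le1$, define
\[
G=I+\zeta^{-1}B_1B_1^T,\qquad M(\la)=G^{-1}\,[\,L(\la)\ \ \zeta b_0\,].
\]
Here $m=sk$, $n=s+1$, and $\cK=\{k-1,k\}$. We have $\|M\|\le C$ and $\gamma(M)\ge\gamma(L_k)/\|G\|_2$, so $\kappa(M)\le C/\zeta$. Also $\|G^{-1}B_1\|_2\le\zeta$.

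The pencil $M$ has full-Sylvester-rank. Indeed, $S_k(M)$ has full row rank because $S_k(L)$ does. If $(x,f)$ is a null vector of degree at most $k-2$, then $\cF((f,0,\ldots,0))=0$. This forces $f=0$, and then $x=0$.

Suppose that $w$ is a partition, with $w_0=1$. Add $\zeta G^{-1}\sum_{i\ge1}w_ib_i$ to the last column of $M$. This perturbation has norm at most $\sqrt l\,\zeta^2$ and yields $G^{-1}[\,L\ \ \zeta Bw\,]$. For $f=\sum_jw_j\la^{2j}$ we have $\Lambda(Bwf)=\cF(wf)=0$. So the perturbed pencil has a null vector $(x,f)$ of degree $k-2$, and
\begin{equation}\label{eq.yes}
\delta(M)\le C\zeta^2 .
\end{equation}

Suppose now that there is no partition. Let $\|E\|\le\eta\zeta$, and let $e(\la)$ be the last column of $E$. Then
\[
G(M+E)=[\,L+F\ \ \ Bu+e\,],\qquad u(\la)=\begin{bmatrix}\zeta\\ \zeta^{-1}B_1^Te(\la)\end{bmatrix},
\]
with $\|F\|\le C\eta$ and $\|e\|\le\eta\|u\|$. If $\eta\le1/C$, then $\smin(S_k(L+F))\ge1/(4k)$, so $S_k(M+E)$ has full row rank. Moreover, a null vector $(x,f)$ of degree at most $k-2$ satisfies $\|x\|\le C\|u\|\|f\|$. Applying $\Lambda$ to $Lx+Fx+Buf+ef=0$ gives
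\[
|\cF(uf)|\le C\eta\,\|u\|\,\|f\| .
\]
For $\eta\le1/C$ with a larger $C$, Lemma \ref{lem.gap} forces $f=0$, and then $x=0$. Hence
\begin{equation}\label{eq.no}
\delta(M)\ge\zeta/C .
\end{equation}

By \eqref{eq.yes} and \eqref{eq.no}, the number in the statement is at most $Cq(N)\zeta^{1+\epsilon}$ if there is a partition, and at least $\zeta/C$ otherwise. A number $\zeta$ of polynomial length separates these two values.
\end{proof}

\begin{remark}\label{rem.sharp}
The same pencils show, with no complexity assumption, that the power of $\kappa(M)$ in Corollary \ref{cor.main}(a) is sharp at a fixed size. Take $a=(1,1,1,1,1)$, so that \eqref{eq.no} holds. Let $Z^{(1)},\ldots,Z^{(r)}$ be a basis of the symmetric $5\times5$ matrices with constant diagonal and zero row sums, and put $v_{ij}=(Z_{ij}^{(1)},\ldots,Z_{ij}^{(r)})^T$. Every vector with zero sum is the first row of such a matrix, because the unsigned incidence matrix of the complete graph on four vertices has rank $4$. So the only linear relation among the $v_{0j}$ is $\sum_jv_{0j}=0$. Hence there are matrices $U_i$ with $U_iv_{0j}=v_{ij}$ for all $j$.

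Add $\zeta\sum_{i\ge1}U_i\otimes G^{-1}b_i$ to the $r$ copies of the last column in $I_r\otimes M$. The new columns map $\sum_jv_{0j}\la^{2j}$ to a vector whose blocks have the form $\zeta G^{-1}Bz$ with $\cF(z)=0$. Therefore $\rho(M)\le\delta(I_r\otimes M)=O(\zeta^2)$. Thus $\delta(M)/\rho(M)$ tends to infinity as $\zeta\to0$, and is at least a constant times $\kappa(M)$.
\end{remark}

\section{Minimal bases with equal right minimal indices}\label{sec.equal}

The minimal bases in the backward error analyses of \cite{DLPV} and \cite[Section 9]{VDD} have equal right minimal indices, so $n$ divides $md$. The obstruction of Section \ref{sec.hard} does not apply to them. In this case $S_{k'}(M)$ is square, the matrices without full-Sylvester-rank form a hypersurface, and a random line meets it. Random probing of hypersurfaces is used in a similar spirit in \cite{BCL}.

\begin{theorem}\label{thm.random}
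Let $M(\la)\in\CC[\la]_d^{m\times N}$ have full-Sylvester-rank, and let $n$ divide $md$. Denote by $\varrho(E)$ the spectral radius of $S_{k'}(M)^{-1}S_{k'}(E)$. Then $\delta(M)\le\|E\|/\varrho(E)$ for every $E\ne0$. If the coefficients of $E(\la)$ have independent standard complex Gaussian entries, then with probability at least $1/2$,
\[
\|E\|/\varrho(E)\ \le\ 4(d+1)mN^2\,\delta(M).
\]
\end{theorem}

\begin{proof}
The matrix $S_{k'}(M+zE)$ is singular exactly when $-1/z$ is an eigenvalue of $S_{k'}(M)^{-1}S_{k'}(E)$. This proves the first claim. Scale an optimal perturbation to get $F$ with $\|S_1(F)\|_F=1$ and $\varrho(F)\ge1/(\sqrt N\delta(M))$. Write $E=\omega F+E^\perp$, with $E^\perp$ orthogonal to $F$. Then $\omega$ is a standard Gaussian, $E^\perp$ is independent of $\omega$, and $zE^\perp$ has the law of $E^\perp$ when $|z|=1$.

The function $z\mapsto\log\varrho(\omega F+zE^\perp)$ is subharmonic \cite{Ves68}. Averaging over the unit circle gives
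\[
\mathbb E\log\varrho(E)\ \ge\ \mathbb E\log|\omega|+\log\varrho(F)\ \ge\ -\log\big(2\sqrt N\,\delta(M)\big).
\]
Also $\mathbb E\log\|E\|\le\frac12\log((d+1)mN)$. So the nonnegative variable $\log\big(\|E\|/(\varrho(E)\delta(M))\big)$ has mean at most $\frac12\log(4(d+1)mN^2)$. Markov's inequality completes the proof.
\end{proof}

\section{Conclusions}\label{sec.concl}

For complex perturbations, the singular values of suitably scaled Sylvester matrices measure the robustness of a full-Sylvester-rank minimal basis. They give the radius exactly for $I_r\otimes M(\la)$ with $r\ge md/n$. For a single copy they give it up to a polynomial in $md$ in the relative norm, and up to a further factor $\kappa(M)$ in the usual norm. Lowering the power of $\kappa(M)$ is NP-hard in general, but a randomized estimate removes this factor when the right minimal indices are equal.

Two questions remain open. The first is the best polynomial in Theorem \ref{thm.descent}. The second concerns real perturbations of real matrices, for which $\rho(M)$ is still a lower bound, but for which we have proved no upper bound.

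\end{document}
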